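# Relevant Directions Are Not Relevant Dimensions: The Limits of Exploiting Arm-Dependent Relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a contextual multi-armed bandit (CMAB) with $d$-dimensional contexts and a continuum of arms with $k$ relevant dimensions. Turğay, Bulucu and Tekin showed that if the reward of each arm depends on its own $s$ context *coordinates*, then the time order of the regret is independent of $d$. We ask whether this extends to $s$ context *directions*, and show that almost all of the benefit is lost. We construct Lipschitz instances on which every learner incurs regret $T^{1-1/(2+k+\gamma)-o(1)}$, where $\gamma=d-(d-s)/2^s$ and $k\ge\gamma$. Thus, with $\log_2 d$ relevant directions per arm, less than one dimension can be saved over ignoring relevance altogether. For one direction per arm we prove a matching upper bound, so the effective context dimension is exactly $(d+1)/2$. Both bounds come from a connection with the incidence problem behind recent progress on Heilbronn's triangle problem. The lower bound uses a nested number-field construction of points and flats. The upper bound uses a one-sided incidence theorem, which shows that a short decision list is always near-optimal.

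**Index Terms.** Contextual multi-armed bandit, minimax regret, multi-index model, dimensionality reduction, incidence geometry.

## I. Introduction

A system that personalizes decisions, such as the doses in a combination therapy, has to learn over large sets of contexts and actions. Smoothness alone makes this slow. With a Lipschitz expected reward, $d$ context dimensions and $k$ arm dimensions, the worst-case regret after $T$ rounds has order $T^{1-1/(2+k+d)}$ [2], [3]. Faster learning requires further structure, and a natural candidate is that each action responds to only a few features of the context.

The work closest to ours is that of Turğay, Bulucu and Tekin [1]. They allow a continuum of arms, each with its own unknown set of at most $s$ relevant context coordinates. Their algorithm CMAB-RL has regret $\tilde O(T^{1-1/(2+k+2s)})$. The ambient dimension leaves the exponent, although no single low-dimensional subspace need explain all arms.

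This guarantee is tied to a coordinate system. If a treatment responds to a weighted score of the measurements, with weights that depend on the treatment, then every coordinate is relevant. Yet each arm still sees a one-dimensional context. When the arms are finitely many, or share their relevant subspace, replacing coordinates by directions does not change the optimal time order (see Section V-A). It is therefore reasonable to expect the guarantee of [1] to extend as well.

We show that it does not. Call $e$ the *effective context dimension* of a model if it is the infimum of the numbers for which regret $O(T^{1-1/(2+k+e)})$ is achievable for every $k$. Our contributions are as follows.

- With $s$ relevant directions per arm, the effective context dimension is at least $d-(d-s)/2^s$. The possible saving decays exponentially in $s$.
- With one relevant direction per arm, it is exactly $(d+1)/2$.
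- As a simple by-product, it is exactly $s$ in the coordinate model of [1], where it was left between $s$ and $2s$.

Section II reviews related work and Section III defines the model. Section IV gives the algorithm used for the upper bounds, and Section V states and proves the results. Section VI contains examples and Section VII lists what remains open. Two analytic lemmas are proved in the appendices.

## II. Related Work

We draw on two lines of research, one on CMAB and one on incidence geometry. Table I compares the regret bounds.

**Table I. The value of $e$ in the regret order $T^{1-1/(2+k+e)}$, for large $k$.**

| Work | Relevance of the context to an arm | Lower bound | Upper bound |
|---|---|---|---|
| [2], [3] | unrestricted | $d$ | $d$ |
| CMAB-RL [1] | $s$ coordinates | $s$ | $2s$ |
| This work | $s$ coordinates | $s$ (known) | $s$ |
| This work | one direction | $(d+1)/2$ | $(d+1)/2$ |
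| This work | $s$ directions | $d-(d-s)/2^s$ | $d$ (known) |

### A. Related Work in CMAB

Arm-dependent relevant coordinates were studied for finitely many arms in [4]. Li, Chen and Hong [5] treat a continuum of arms that share their relevant coordinates. Low-dimensional subspaces of the *arm* set are considered, without contexts, in [6].

Recent work on index models for contexts uses finitely many arms and distributional conditions on the contexts. Ma and Cai [7] show that single-index rewards then have the regret of a one-dimensional problem. Dey et al. [8] study monotone multi-index rewards with a projection common to all arms. In both works the exponent of $T$ does not depend on $d$. We are not aware of an earlier minimax analysis that combines arm-dependent directions with a continuum of arms.

Our learner runs Exp4 [9] over decision lists [10]. Exp4 is applied in [1, App. C] to arms that share their relevant coordinates. The information-theoretic step of our lower bound is the standard one from [9]. What is new on both sides is the geometry.

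### B. Related Work in Incidence Geometry

How many points fit in the unit square if each lies on a line that stays at distance $\delta$ from all the other points? Cohen, Pohoata and Zakharov [11] proved the upper bound $\delta^{-3/2-o(1)}$ and applied it to Heilbronn's triangle problem. Hunter, Pohoata, Verstraëte and Zhang [12] gave arithmetic constructions, including ones for lines in higher dimensions. Pohoata [13] attained the planar exponent $3/2$ with trace-zero algebraic integers, and raised the question of higher-dimensional analogues.

Lemma 1 takes the trace and norm argument from [13] and nests $s$ such constructions at different heights, which produces the factor $2^{-s}$. Theorem 3 strengthens the bound of [11] by requiring each hyperplane to avoid only the *later* points, in any dimension. This one-sided form is the one that the regret analysis needs. Its proof follows the plan of [11]: anisotropic rescaling, branching functions, direction stability and the high–low method that goes back to Roth. We add an initial estimate that respects the order, and a different way of choosing the scale.

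## III. Problem Formulation

In round $t$ the learner sees a context $x(t)\in\mathcal X=[0,1]^d$, picks an arm $a(t)\in\mathcal A=[0,1]^{d_a}$, and receives $r(t)=\mu_{a(t)}(x(t))+\kappa(t)$. The expected rewards lie in $[0,1]$ and the noise $\kappa(t)$ is conditionally 1-sub-Gaussian. Our $d,s,k$ are $d_x,\overline d_x,\overline d_a$ in [1]. We take $1\le s<d$ and $1\le k\le d_a$.

**Assumption 1.** There are a set $\mathbf c$ of at most $k$ arm dimensions and, for every arm $a$, an orthogonal projection $P_a$ of $\mathbb R^d$ of rank $s$, such that for all arms $a,a'$ and contexts $x,x'$,
$$|\mu_a(x)-\mu_{a'}(x')|\le L\big(\|P_a(x-x')\|+\|a_{\mathbf c}-a'_{\mathbf c}\|\big).$$

Assumption 1 of [1] is the case in which every $P_a$ is a coordinate projection. The learner knows $L,s,k$ and $T$, but not $\mu$, $\mathbf c$ or the projections. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\mu_a(x(t))-\mu_{a(t)}(x(t))\Big).$$
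Let $R^*(T)$ be the infimum over learners of the supremum of $\mathbb E[\mathrm{Reg}(T)]$ over admissible rewards, noise processes and fixed context sequences. The parameters $d,d_a,L$ are fixed, and constants in $O(\cdot)$ and $\lesssim$ may depend on them.

We need two geometric notions. Consider pairs $(p_i,V_i)_{i\le n}$, where $p_i\in[0,1]^d$ and $V_i$ is an affine flat of codimension $s$ through $p_i$.

- They are *$\delta$-separated* if $\operatorname{dist}(p_j,V_i)\ge\delta$ for all $i\ne j$.
- They form a *$\delta$-chain* if $\operatorname{dist}(p_j,V_i)\ge\delta$ for all $i<j$.

## IV. The Learning Algorithm

The algorithm, CMAB with Decision Lists (CMAB-DL), takes a partition number $m\ge2$ and a list length $n$.

It uses the discretized arm set $\mathcal Y$ of [1]. For each set of $k$ arm dimensions, $\mathcal Y$ contains the $m^k$ centers of the uniform grid in those dimensions, with the other entries equal to $1/2$. Hence $|\mathcal Y|=O(m^k)$, and for every context some arm of $\mathcal Y$ is optimal up to $L\sqrt k/m$.

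Let $\mathcal G$ be the set of centers of the $m^d$ grid cubes of $\mathcal X$, and let $[x]\in\mathcal G$ be the center of the cube containing $x$. Let $\mathcal N$ be a $1/m$-net of the rank-$s$ projections in operator norm, of size $m^{O(1)}$.

A *rule* is a triple $(p,P,y)\in\mathcal G\times\mathcal N\times\mathcal Y$. It *catches* $x$ if $\|P([x]-p)\|<1/m$. A *list* is a sequence of at most $n$ rules. It recommends the arm of the first rule that catches $x$, and a fixed arm of $\mathcal Y$ if no rule does. The set $\Pi$ of lists satisfies $\log|\Pi|=O(n\log m)$.

> **Algorithm 1: CMAB-DL**
>
> Set $b=\sqrt{2\log T}$ and $\eta=\sqrt{2\log|\Pi|/(T|\mathcal Y|)}$. Give each list weight 1. In each round $t$:
>
> 1. Let $q_t(y)$ be the fraction of the weight on lists that recommend $y$ for $x(t)$.
> 2. Play $a(t)\sim q_t$. Clip the reward to $[-b,1+b]$ and call the result $\bar r(t)$.
> 3. Set $\ell_t=(1+b-\bar r(t))/(1+2b)$ and $\hat\ell_t(y)=\ell_t\mathbf 1\{y=a(t)\}/q_t(a(t))$.
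> 4. Multiply the weight of each list $\pi$ by $\exp(-\eta\hat\ell_t(\pi(x(t))))$.

**Remark 1.** CMAB-DL maintains exponentially many weights. Its purpose is to determine the statistical limit, and we make no claim of computational efficiency.

## V. Regret Analysis

### A. The Main Results

Let $\gamma=d-(d-s)/2^s$.

**Theorem 1.** *Under Assumption 1, even with Bernoulli rewards,*
$$R^*(T)\ge T^{\,1-\frac1{2+k+\min\{k,\gamma\}}-o(1)}.$$

**Theorem 2.** *Suppose that one of the following holds:*

*(a) $e=\min\{k+s,d\}$;*

*(b) $s=1$ and $e>(d+1)/2$;*

*(c) $e=s$, and $a\mapsto P_a$ takes at most $M$ values, for a constant $M$.*

*Then for a suitable constant $C$, CMAB-DL with $m=\lceil T^{1/(2+k+e)}\rceil$ and $n=\lceil Cm^e\rceil$ satisfies*
$$\mathbb E[\mathrm{Reg}(T)]=O\big(T^{1-1/(2+k+e)}\log T\big).$$

**Corollary 1.** *If $s=1$ and $k\ge(d+1)/2$, then*
$$R^*(T)=T^{\,1-\frac{1}{2+k+(d+1)/2}+o(1)}.$$

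Case (c) with $M=\binom ds$ covers the model of [1]. For fixed $d$ and expected regret, it matches the lower bound quoted there from [2]. With $M=1$, it covers a common unknown subspace. Its proof also applies to a fixed finite set of arms, with $k=0$. So the ambient dimension enters the exponent only when the relevant subspace can keep turning along a continuum of arms.

Case (b) rests on the following result.

**Theorem 3.** *For $s=1$ and fixed $d\ge2$, every $\delta$-chain has length at most $\delta^{-(d+1)/2-o(1)}$ as $\delta\to0$.*

In outline, an arm whose reward is slightly raised at one context must also be raised along a flat through that context. In a separated family this flat misses all the other contexts. Each context can then hide its own best arm (Lemma 2), and Lemma 1 supplies a large family. Conversely, a greedy procedure builds a near-optimal list whose rules form a chain (Lemma 3), so Theorem 3 bounds its length.

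### B. Proof of Theorem 1

We first construct the contexts.

**Lemma 1.** *For every $e<\gamma$ and all sufficiently small $\delta$, there is a $\delta$-separated family of at least $\delta^{-e}$ pairs.*

*Proof.* Fix a totally real number field $F\subset\mathbb R$ of large degree $N$, for example $\mathbb Q(\cos(2\pi/p))$ for a large prime $p$. Let $\mathcal O$ be its ring of integers. Constants may depend on $F$.

For vectors over $F$, put $\|u\|_*^2=\operatorname{Tr}(u\cdot u)$. This is the sum of the squares of all conjugates of all entries. It is a Euclidean norm, and it is at least 1 on nonzero vectors over $\mathcal O$.

For a large integer $B$, define the integers
$$Q=B^{2^s},\qquad B_r=Q^{2^{-r}},\qquad A_r=B_1\cdots B_{r-1}\qquad(1\le r\le s).$$
They satisfy $A_rB_r^2=Q$. A *label* is a sequence $(\theta_r,\tau_r)_{r\le s}$ with
$$\theta_r\in\mathcal O^{d-s},\quad\|\theta_r\|_*\le\frac{B_r}{4s},\qquad\tau_r\in\mathcal O,\quad\operatorname{Tr}\tau_r=0,\quad\|\tau_r\|_*\le Q.$$
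The two lattices involved have ranks $N(d-s)$ and $N-1$. The number of labels is therefore at least a constant times
$$\prod_{r=1}^sB_r^{N(d-s)}Q^{N-1}=Q^{N\gamma-s}.$$

To a label we attach the vector $u=\sum_rA_r\theta_r$ and the affine functions
$$\varphi_r(X)=2\theta_r\cdot\Big(X-\sum_{j>r}A_j\theta_j\Big)-A_r\,\theta_r\cdot\theta_r+\tau_r,\qquad X\in\mathbb R^{d-s}.$$
Its flat is the graph of $\varphi=(\varphi_1,\dots,\varphi_s)$, and its point is $(u,\varphi(u))$. All coordinates of this point are $O(Q)$.

Take two different labels and mark the second by primes. Let $r$ be the largest index at which they differ, and put
$$h=\theta'_r-\theta_r,\qquad w=\sum_{j<r}A_j\theta'_j.$$
Then $\|w\|_*\le A_r/4$ and $u'-\sum_{j>r}A_j\theta_j=A_r\theta_r'+w$. Expanding gives
$$Z:=\varphi'_r(u')-\varphi_r(u')=A_r\,h\cdot h+2h\cdot w+\tau'_r-\tau_r\in\mathcal O.$$
If $h=0$, then $Z=\tau'_r-\tau_r\ne0$. If $h\neq0$, then
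$$\operatorname{Tr}Z\ge A_r\|h\|_*^2-\tfrac12A_r\|h\|_*>0.$$
So $Z$ is a nonzero algebraic integer, and the product of its conjugates has absolute value at least 1. Each conjugate is $O(Q)$, which gives $|Z|\gtrsim Q^{1-N}$.

The first flat lies in the hyperplane $\{(X,Y):Y_r=\varphi_r(X)\}$, whose slope is $O(Q)$. Its distance from the second point is therefore $\gtrsim Q^{-N}$. Shrinking by a factor $O(Q)$ and translating gives a $cQ^{-N-1}$-separated family in $[0,1]^d$, for a constant $c>0$.

Given $\delta$, take the largest $B$ with $cQ^{-N-1}\ge\delta$. The family then has $\gtrsim\delta^{-(N\gamma-s)/(N+1)}$ members. The exponent exceeds $e$ when $N$ is large. ∎

The next lemma turns such a family into a bandit problem.

**Lemma 2.** *Let $K=\lfloor1/(2\delta)\rfloor^k\ge8$, $L'=\min\{L,1/4\}$ and $\Delta=L'\delta$. Suppose there is a $\delta$-separated family of $n\le K/2$ pairs, and that $\lceil T/n\rceil\le K/(64\Delta^2)$. Then $R^*(T)\ge\Delta T/2$.*

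*Proof.* Let $\mathbf c=\{1,\dots,k\}$ and choose $z_1,\dots,z_K\in[0,1]^k$ at mutual distances at least $2\delta$. Draw a uniformly random injection $\iota:\{1,\dots,n\}\to\{1,\dots,K\}$. Use Bernoulli rewards with means
$$\mu_a(x)=\frac12+L'\max_{i\le n}\Big(\delta-\|a_{\mathbf c}-z_{\iota(i)}\|-\operatorname{dist}(x,V_i)\Big)_+.$$
This function is $L'$-Lipschitz in $a_{\mathbf c}$. For a fixed arm, at most one term is not identically zero. That term is an $L'$-Lipschitz function of the projection of $x$ onto the normal space of $V_i$. Hence Assumption 1 holds.

Let the contexts cycle through $p_1,\dots,p_n$, so that $p_i$ occurs $T_i\le K/(64\Delta^2)$ times. By separation, only the $i$th term can be nonzero at $p_i$.

Fix $i$ and condition on the other values of $\iota$. Then $\iota(i)$ is uniform on a set of at least $K/2$ indices. Let $\mathbb P_j$ be the law of the history when $\iota(i)=j$, and let $\mathbb P_0$ be the law when the $i$th term is replaced by zero. Let $S_j$ count the rounds with context $p_i$ and $\|a_{\mathbf c}(t)-z_j\|<\delta$. Then $\sum_jS_j\le T_i$.

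The reward distributions under $\mathbb P_0$ and $\mathbb P_j$ differ only in the rounds counted by $S_j$. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le4\Delta^2\mathbb E_0S_j$, and Pinsker's inequality gives
$$\mathbb E_jS_j\le\mathbb E_0S_j+T_i\sqrt{2\Delta^2\mathbb E_0S_j}.$$
By concavity, the average of the right side over $j$ is at most
$$T_i\Big(2/K+\sqrt{4\Delta^2T_i/K}\Big)\le T_i/2.$$
Every round with context $p_i$ that is not counted by $S_{\iota(i)}$ has regret $\Delta$. Summing over $i$ proves the lemma. ∎

To prove Theorem 1, fix $0<e'<e<\min\{k,\gamma\}$. Take $\delta=T^{-1/(2+k+e')}$ and $n=\lceil\delta^{-e}\rceil$. For large $T$, Lemma 1 provides the family. We also have $n\le K/2$ and $\lceil T/n\rceil=o(\delta^{-2-k})$. Lemma 2 gives $R^*(T)\gtrsim T^{1-1/(2+k+e')}$, and $e'$ may be arbitrarily close to $\min\{k,\gamma\}$. ∎

### C. Proof of Theorem 2

**Lemma 3.** *In each case of Theorem 2, some list with $O(m^e)$ rules recommends an $O(1/m)$-optimal arm for every context.*

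*Proof.* Let $\nu(p)=\max_{y\in\mathcal Y}\mu_y(p)$. Let $\hat P_y\in\mathcal N$ be nearest to $P_y$, with ties broken in a fixed order.

Build the list greedily. Among the points of $\mathcal G$ not yet caught, choose $p_i$ with the largest $\nu$. Choose $y_i$ with $\mu_{y_i}(p_i)=\nu(p_i)$ and append the rule $(p_i,\hat P_{y_i},y_i)$. This rule catches $p_i$, so eventually every point is caught.

Suppose that $p\in\mathcal G$ is first caught by rule $i$. Then $\nu(p)\le\nu(p_i)$ and $\|P_{y_i}(p-p_i)\|\le(1+\sqrt d)/m$. Hence
$$\mu_{y_i}(p)\ge\nu(p)-L(1+\sqrt d)/m.$$
Rounding the context and discretizing the arms cost a further $O(1/m)$.

It remains to bound the length. For $i<j$, rule $i$ does not catch $p_j$. So the points $p_i$ and the flats $p_i+\ker\hat P_{y_i}$ form a $1/m$-chain, and Theorem 3 gives case (b).

Rules with the same projection $P$ have $1/m$-separated images $Pp_i$ in a bounded $s$-dimensional set, so there are $O(m^s)$ of them. At most $|\mathcal Y|$ projections occur, and at most $M$ in case (c). The length is also at most $|\mathcal G|=m^d$. This gives cases (a) and (c). ∎

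Let $\pi$ be the list from Lemma 3. The standard inequality for exponential weights with nonnegative losses gives, on every sample path,
$$\sum_t\ell_t-\sum_t\hat\ell_t(\pi(x(t)))\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_t\sum_yq_t(y)\hat\ell_t(y)^2.$$
The estimate $\hat\ell_t(\pi(x(t)))$ is conditionally unbiased, and each sum over $y$ has conditional mean at most $|\mathcal Y|$. Clipping changes a conditional mean reward by at most $2\int_b^\infty \exp(-u^2/2)\,du\le2/T$. Consequently,
$$\mathbb E[\mathrm{Reg}(T)]\le O(T/m)+(1+2b)\sqrt{2T|\mathcal Y|\log|\Pi|}+4.$$
The middle term is $O(\sqrt{Tm^{k+e}}\log T)$. Substituting the value of $m$ proves Theorem 2. ∎

### D. Proof of Theorem 3

We find a part of the chain in which many points lie near earlier hyperplanes at a coarse scale. A Fourier estimate then shows that such near-incidences persist down to scale $\delta$. No bandit appears in this subsection, and $t$ denotes a step between scales.

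Suppose the theorem fails. Each hyperplane is a graph, with slopes in $[-1,1]$, over one of the $d$ coordinate hyperplanes. By passing to subchains and permuting coordinates, we obtain the following. For some $\varepsilon\in(0,1)$ and a sequence $\delta\to0$, there are chains of length $\delta^{-\Gamma+o(1)}$, where
$$\Gamma=\frac{d+1}2+3\varepsilon,$$
with points $p_i=(u_i,v_i)\in[0,1]^{d-1}\times[0,1]$ and slopes $\theta_i\in[-1,1]^{d-1}$.

The height of $p_j$ above $V_i$ is
$$D_{ij}=v_j-v_i-\theta_i\cdot(u_j-u_i).$$
Thus $|D_{ij}|\ge\delta$ for $i<j$. For any three indices,
$$D_{ij}=D_{ih}+D_{hj}+(\theta_h-\theta_i)\cdot(u_j-u_h).\tag{1}$$

For real $\alpha,\beta,\sigma$ with $\sigma\le\alpha+\beta$, define a partition $\mathcal P(\alpha,\beta,\sigma)$ of the indices. Round $u_i$ down to the grid of step $\delta^\alpha$. Round $\theta_i$ down to $\bar\theta_i$ on the grid of step $\delta^\beta$. Round $v_i-\bar\theta_i\cdot u_i$ down to the grid of step $\delta^\sigma$. Two indices share a *cell* if all three results agree.

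A set of indices is an *$(\alpha,\beta,\sigma)$-cluster* if all $i,j$ in it satisfy
$$u_j-u_i=O(\delta^\alpha),\qquad\theta_j-\theta_i=O(\delta^\beta),\qquad D_{ij}=O(\delta^\sigma).$$

The identity
$$(v_j-\bar\theta\cdot u_j)-(v_i-\bar\theta\cdot u_i)=D_{ij}+(\theta_i-\bar\theta)\cdot(u_j-u_i)$$
has two consequences. First, every cell is a cluster, with $|D_{ij}|\le d\,\delta^\sigma$. Second, an $(\alpha,\beta,\sigma)$-cluster meets $O(\delta^{-\omega})$ cells of $\mathcal P(\alpha',\beta',\sigma')$, where
$$\omega=(d-1)(\alpha'-\alpha)_++(d-1)(\beta'-\beta)_++(\sigma'-\sigma)_+.\tag{2}$$
Indeed, once the first two roundings are fixed, the third quantity varies by $O(\delta^\sigma+\delta^{\alpha'+\beta'})$, and $\sigma'\le\alpha'+\beta'$.

The first lemma makes the cell sizes uniform.

**Lemma 4.** *After passing to a subsequence of $\delta$ and to subchains of length $\delta^{-\Gamma+o(1)}$, there is a function $f(\alpha,\beta,\sigma)\in[0,\Gamma]$ such that:*

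*(a) every cluster has at most $\delta^{-f-o(1)}$ elements, uniformly over bounded triples;*

*(b) for each fixed rational triple, every nonempty cell has at least $\delta^{-f+o(1)}$ elements;*

*(c) $f(\alpha,\beta,\sigma)\le f(\alpha',\beta',\sigma')+\omega$, with $\omega$ as in (2).*

*Proof.* Let $n$ be the length of the chain. Enumerate the rational triples and consider the first $q=\lfloor\sqrt{\log n}\rfloor$ partitions. Put $Z=(1+\log_2n)^q=n^{o(1)}$.

By pigeonholing, there are numbers $n_1,\dots,n_q$ and at least $n/Z$ indices whose cell in the $j$th partition has size in $[n_j,2n_j)$ for every $j$. Keep only these indices. They occupy at most $n/n_j$ cells of the $j$th partition.

Now repeatedly empty any cell of the $j$th partition that has fewer than $n_j/(2qZ)$ indices left, for any $j\le q$. This deletes at most $n/(2Z)$ indices in total. Afterwards, the nonempty cells of each of the $q$ partitions have equal sizes up to a factor $n^{o(1)}$.

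For any real triple, write the largest cell size as $\delta^{-f_\delta}$. By (2), $f_\delta$ satisfies (c) up to an additive $O(1/\log(1/\delta))$. A diagonal subsequence converges at all rational triples, and hence locally uniformly. Its limit $f$ satisfies (b) and (c). It satisfies (a) because a cluster meets $O(1)$ cells with the same parameters. ∎

Put $g(\alpha,\beta)=f(\alpha,\beta,\alpha+\beta)$. This function is Lipschitz by (c), and $g(0,0)=\Gamma$. If $\alpha+\beta>1$, the chain condition makes all cells singletons for small $\delta$. By continuity, $g=0$ on the line $\alpha+\beta=1$.

For a function $H$ of two variables, write
$$J_tH(\alpha,\beta)=H(\alpha+t,\beta)+H(\alpha,\beta+t)-2H(\alpha,\beta).$$
The following fact about Lipschitz functions is proved in Appendix A.

**Lemma 5.** *Let $H$ be Lipschitz and bounded below on the half-plane $z_1+z_2\le1$. Suppose that $H>H(0,0)$ on the boundary line. Let $G$ be the set of interior points $z$ with*
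$$\inf_{0<t\le1-z_1-z_2}J_tH(z)/t>-\varepsilon.$$
*For every $\zeta>0$, the open half-plane contains a closed disc, of some radius $\rho>0$, all of whose points lie within $\zeta\rho$ of $G$.*

We use it to select the scale.

**Lemma 6.** *There are rational $\alpha,\beta$ and $t>0$, with $\alpha+\beta+t<1$, such that*
$$J_{t'}g(\alpha,\beta)\le-(d+1+2\varepsilon)t'+\varepsilon t/2\qquad\text{for }0\le t'\le1-\alpha-\beta,\tag{3}$$
$$g(\alpha+t,\beta)+g(\alpha,\beta+t)-f(\alpha+t,\beta+t,\alpha+\beta+t)\ge g(\alpha,\beta)-(1+\varepsilon/4)t.\tag{4}$$

*Proof.* Apply Lemma 5 to $H=-g-(\Gamma-\varepsilon)(\alpha+\beta)$. This function equals $-\Gamma$ at the origin and $-\Gamma+\varepsilon$ on the boundary. At points of $G$ we have $J_{t'}g\le-(d+1+3\varepsilon)t'$ for all admissible $t'$.

Let $q=\lceil4d/\varepsilon\rceil$. In the disc, choose rational points $(\alpha_0+jt,\beta)$ for $0\le j\le q$, with $t\ge\rho/q$. Each lies within $\zeta qt$ of $G$. Since $g$ is Lipschitz, all of them satisfy (3) if $\zeta$ is small enough.

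By Lemma 4(c), the function
$$\phi(\alpha)=g(\alpha,\beta)-f(\alpha,\beta+t,\alpha+\beta)$$
takes values in $[0,dt]$. Hence some $\alpha=\alpha_0+jt$ with $j<q$ satisfies $\phi(\alpha+t)\ge\phi(\alpha)-\varepsilon t/4$.

The left side of (4) equals $\phi(\alpha+t)+g(\alpha,\beta+t)$. Lemma 4(c) also gives
$$g(\alpha,\beta+t)\ge f(\alpha,\beta+t,\alpha+\beta)-t=g(\alpha,\beta)-\phi(\alpha)-t.$$
Adding the last two inequalities proves (4). ∎

Fix these $\alpha,\beta,t$, which do not depend on $\delta$. Put
$$n_0=\delta^{-g(\alpha,\beta)},\qquad w=\delta^t,\qquad\delta_0=\delta^{1-\alpha-\beta}<w.$$
The next lemma finds many coarse incidences in the order that the chain forbids at scale $\delta$.

**Lemma 7.** *Some $(\alpha,\beta,\alpha+\beta)$-cluster $U$ contains at least $n_0^2w^{1+\varepsilon/4}\delta^{o(1)}$ pairs $i\le j$ with $|D_{ij}|\le3d\,w\,\delta^{\alpha+\beta}$.*

*Proof.* Let $\sigma=\alpha+\beta+t$. Call the cells of $\mathcal P(\alpha+t,\beta,\sigma)$ *point cells* and those of $\mathcal P(\alpha,\beta+t,\sigma)$ *plane cells*.

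Call an index $h$ *central* if at least a quarter of its plane cell consists of indices $i\le h$, and at least a quarter of its point cell consists of indices $j\ge h$. Each requirement fails for at most a quarter of all indices. So in some nonempty cell $U_0$ of $\mathcal P(\alpha,\beta,\alpha+\beta)$, at least half of the indices are central. Let $U$ be the union of the point cells and plane cells that meet $U_0$. By (1), $U$ is an $(\alpha,\beta,\alpha+\beta)$-cluster.

Consider the triples $i\le h\le j$ in which $h\in U_0$ is central, $i$ lies in its plane cell, and $j$ lies in its point cell. By Lemma 4(b), there are at least
$$n_0\,\delta^{-g(\alpha+t,\beta)-g(\alpha,\beta+t)+o(1)}$$
such triples. By (1), each has $|D_{ij}|\le3d\,\delta^\sigma$.

The pair $(i,j)$ determines the cell of $h$ in $\mathcal P(\alpha+t,\beta+t,\sigma)$, because $j$ fixes the first rounding and $i$ fixes the other two. So each pair arises from at most $\delta^{-f(\alpha+t,\beta+t,\sigma)-o(1)}$ triples. Now apply (4). ∎

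We next rescale $U$. Choose $i_0\in U$ and replace $(u_i,v_i,\theta_i)$ by
$$\Big(\frac{u_i-u_{i_0}}{\delta^\alpha},\ \frac{D_{i_0i}}{\delta^{\alpha+\beta}},\ \frac{\theta_i-\theta_{i_0}}{\delta^\beta}\Big).$$
The new coordinates are bounded, and every $D_{ij}$ is divided by $\delta^{\alpha+\beta}$. We use the new coordinates from now on. With the intercepts $b_i=v_i-\theta_i\cdot u_i$,
$$D_{ij}=v_j-\theta_i\cdot u_j-b_i=b_j-b_i+(\theta_j-\theta_i)\cdot u_j.$$

Let $N_P(\Lambda)$ be the largest number of indices in $U$ whose points $(u_i,v_i)$ lie in one cube of side $1/\Lambda$. Define $N_H(\Lambda)$ in the same way from $(\theta_i,b_i)$.

For $\Lambda=\delta^{-t'}$, the sets being counted are clusters of the original chain. Their parameters are $(\alpha+t',\beta,\alpha+\beta+t')$ and $(\alpha,\beta+t',\alpha+\beta+t')$, respectively. Lemma 4(a) and (3) therefore give $|U|\le n_0\delta^{-o(1)}$ and
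$$\Lambda^{(d+1)/2}\sqrt{N_P(\Lambda)N_H(\Lambda)}\le n_0\Lambda^{-\varepsilon}w^{-\varepsilon/4}\delta^{-o(1)}\qquad(1\le\Lambda\le1/\delta_0).\tag{5}$$

The last ingredient is proved in Appendix B.

**Lemma 8.** *Let $S(\lambda)=\sum_{i\le j}\exp(\mathrm i\lambda D_{ij})$, where $i,j$ range over $U$. For $\Lambda\ge1$,*
$$\int_{\Lambda\le|\lambda|\le2\Lambda}|S(\lambda)|\,d\lambda\lesssim|U|\log(2|U|)\,\Lambda^{(d+1)/2}\sqrt{N_P(\Lambda)N_H(\Lambda)}.$$

Fix a smooth $\chi\ge0$ that is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$. Write $\chi(x)=\int\hat\chi(\lambda)\exp(\mathrm i\lambda x)\,d\lambda$, and define the normalized incidence count
$$\Phi(r)=\frac1r\sum_{i\le j}\chi(D_{ij}/r)=\int\hat\chi(r\lambda)S(\lambda)\,d\lambda.$$
Lemma 7 gives
$$\Phi(6dw)\ge n_0^2w^{\varepsilon/4}\delta^{o(1)}.\tag{6}$$

Let $\mathcal E$ denote any bound of the form $n_0^2w^{3\varepsilon/4}\delta^{-o(1)}$. By the chain condition, only the terms $i=j$ contribute to $\Phi(\delta_0)$. Thus $\Phi(\delta_0)=|U|/\delta_0$. Using (5) at $\Lambda=1/\delta_0$, together with $\delta_0<w$, we get $\Phi(\delta_0)\le\mathcal E$.

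Since $\hat\chi$ is a Schwartz function and $\varepsilon<1$,
$$|\hat\chi(6dw\lambda)-\hat\chi(\delta_0\lambda)|\lesssim\min\{(w|\lambda|)^\varepsilon,(\delta_0|\lambda|)^{-d}\}.$$
We bound $|\Phi(6dw)-\Phi(\delta_0)|$ in three ranges of frequencies.

- The range $|\lambda|\le1$ contributes $O(w^\varepsilon|U|^2)\le\mathcal E$.
- Each of the $O(\log(1/\delta))$ dyadic ranges with $1\le\Lambda\le1/\delta_0$ contributes at most $\mathcal E$, by Lemma 8 and (5).
- For $\Lambda>1/\delta_0$, we use that $N_P$ and $N_H$ are nonincreasing. By Lemma 8 and (5) at $1/\delta_0$, a dyadic range contributes at most $(\delta_0\Lambda)^{(d+1)/2-d}\mathcal E$. These terms are summable because $d\ge2$.

It follows that $\Phi(6dw)\le\mathcal E$. This contradicts (6), since $w=\delta^t$ with $t>0$ fixed. Theorem 3 is proved. ∎

## VI. Illustrative Results

### A. Where the Exponent Comes From

Take concentric spheres whose radii lie in $[1/4,1/2]$ and are spaced $\delta$ apart. On each, choose a maximal $\sqrt\delta$-separated set of points, and attach the tangent hyperplanes. Listed from the outermost sphere inward, these pairs form a $\delta$-chain of length of order $\delta^{-1}\cdot\delta^{-(d-1)/2}$. So the exponent in Theorem 3 cannot be lowered.

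This chain cannot be used in Lemma 2. An inner tangent hyperplane cuts the outer spheres, so an arm that is good at an inner context can also be good at outer ones. A single sphere does give a separated family, but only with exponent $(d-1)/2$. Lemma 1 recovers the missing dimension, and each further relevant direction halves the remaining deficit for flats of a given dimension.

### B. Comparison of Regret Orders

Table II shows the four time orders for $d=5$, $s=1$ and $k=3$.

**Table II. Regret up to factors $T^{o(1)}$.**

| Model | Regret |
|---|---|
| One coordinate per arm, minimax | $T^{5/6}$ |
| One coordinate per arm, bound for CMAB-RL | $T^{6/7}$ |
| One direction per arm, minimax | $T^{7/8}$ |
| No context relevance, minimax | $T^{9/10}$ |

The effect grows quickly with $s$. For $d=100$, the effective context dimension is $50.5$ with one direction per arm. It exceeds $87$ with three directions and $99$ with seven. With seven relevant coordinates per arm, it is $7$.

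## VII. Conclusion

Arm-dependent relevance removes the ambient dimension from the regret exponent when the relevant subspaces come from a fixed finite collection, as they do in [1]. When they can rotate with the arm and the arm set is rich, at most $(d-s)/2^s$ dimensions can be saved. For $s=1$ this saving is attained.

Two gaps remain. For $s\ge2$, we only locate the effective context dimension between $d-(d-s)/2^s$ and $d$. By Lemma 3, the corresponding bound on chains would show that the lower value is exact. For $s=1$ and $k<(d+1)/2$, we only locate the context term of the exponent between $k$ and $\min\{k+1,(d+1)/2\}$. In particular, our lower bound shows no penalty when a single arm dimension is relevant.

## Appendix A: Proof of Lemma 5

We use an idea familiar from Preiss [14]: a Lipschitz function is almost affine near a point where its derivative is almost maximal.

Let $C_0$ be the Lipschitz constant of $H$, let $c=\varepsilon/8$, and let $\mathbf 1=(1,1)$. Call $(z,\xi)$ *admissible* if $z\in G$ and
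$$H(z+y)\ge H(z)+\xi\cdot y-o(|y|)\qquad\text{as }y\to0.$$
This forces $|\xi|\le C_0$.

*Step 1: An extremal pair.* The function $H(z)+c\sqrt{1+|z|^2}$ attains its minimum at some $z^0$. Its boundary values exceed its value at the origin, so $z^0$ is interior. Minimality gives $H(z)\ge H(z^0)-c|z-z^0|$ for all $z$, and hence $z^0\in G$. Since the added term is smooth, there is an admissible pair $(z^0,\xi^0)$ with $|\xi^0|\le c$.

Put $A=C_0^2/c+C_0+1$. Let $M_0$ be the supremum of $|\xi+A\mathbf1|$ over admissible pairs. Fix $R\ge2$ with $(M_0+3)/(cR)\le\zeta$. Choose an admissible $(z,\xi)$ for which $\nu=\xi+A\mathbf1$ satisfies
$$|\nu|\ge\max\{M_0-R^{-2},\ |\xi^0+A\mathbf1|\}.$$
Then $\nu\ne0$, and squaring the second bound gives
$$\xi\cdot\mathbf1\ge\xi^0\cdot\mathbf1-C_0^2/(2A)\ge-2c.$$

*Step 2: Nearby points of $G$.* Let $E(y)=H(z+y)-H(z)-\xi\cdot y$. Choose $r_0>0$ so that, for $|y|\le2r_0$, the point $z+y$ is interior and $E(y)\ge-c|y|/2$. Define the $c$-Lipschitz function
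$$W(x)=\min_{|y|\le2r_0}\{E(y)+c|x-y|\},$$
and let $y_x$ be a minimizer. Comparison with $y=0$ gives $|y_x|\le4|x|$. In particular, $W(0)=0$.

We claim that $z+y_x\in G$ for all small $x$. For $t\le r_0$, minimality of $y_x$ gives $J_tE(y_x)\ge-2ct$. Hence $J_tH(z+y_x)\ge-4ct=-\varepsilon t/2$. For $t>r_0$, the Lipschitz property shows that $J_tH(z+y_x)/t$ is at least the infimum in the definition of $G$ at $z$, minus $O(|x|/r_0)$. That infimum is strictly greater than $-\varepsilon$, so the claim follows.

*Step 3: Density.* If $x$ is small and $W$ is differentiable at $x$, then as $h\to0$,
$$E(y_x+h)-E(y_x)\ge W(x+h)-W(x)=\nabla W(x)\cdot h+o(|h|).$$
So $(z+y_x,\xi+\nabla W(x))$ is admissible, and $|\nu+\nabla W(x)|\le M_0$. By Rademacher's theorem, $\nu\cdot x+W(x)$ is $M_0$-Lipschitz near 0. Therefore
$$W(x)\le M_0|x|-\nu\cdot x\le R^{-2}|x|+\big(|\nu||x|-\nu\cdot x\big).$$

Let $x$ range over the disc of radius $\rho$ centered at $R\rho\,\nu/|\nu|$. On this disc, $|x|\le2R\rho$ and
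$$|\nu||x|-\nu\cdot x\le\frac{|\nu|\rho^2}{2(R-1)\rho}\le\frac{M_0\rho}R.$$
Since $E(y_x)\ge-o(\rho)$ as $\rho\to0$,
$$c|x-y_x|=W(x)-E(y_x)\le(M_0+2)\rho/R+o(\rho).$$
For small $\rho$ this gives $|x-y_x|\le\zeta\rho$. The translate of the disc by $z$ has the required property. ∎

## Appendix B: Proof of Lemma 8

We use the large sieve inequality in the following form. Suppose that every cube of side $1/\Lambda$ contains at most $N$ of the points $x_j\in\mathbb R^d$, counted with multiplicity. Then for every cube $\mathcal Q$ of side $O(\Lambda)$,
$$\int_{\mathcal Q}\Big|\sum_jc_j\exp(\mathrm i\xi\cdot x_j)\Big|^2d\xi\lesssim N\Lambda^d\sum_j|c_j|^2.\tag{7}$$
To see this, majorize the indicator of $\mathcal Q$ by a Gaussian. The left side is then at most a constant times $\Lambda^d\sum_{j,l}|c_jc_l|\exp(-\Lambda^2|x_j-x_l|^2)$, and this kernel has row sums $O(N)$.

By duality, every continuous $F\in L^2(\mathbb R^d)$ with Fourier support in $\mathcal Q$ satisfies
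$$\sum_j|F(x_j)|^2\lesssim N\Lambda^d\|F\|_2^2.\tag{8}$$

Write the integral in Lemma 8 as $\int\psi(\lambda)S(\lambda)\,d\lambda$, where $|\psi|\le1$ and $\psi$ is supported on $\Lambda\le|\lambda|\le2\Lambda$. We first bound the contribution of a rectangle $I\times I'\subset U\times U$ of pairs $(i,j)$.

Fix a Schwartz function $\Psi$ on $\mathbb R^{d-1}$ with compact Fourier support, such that $\Psi\ge1$ on a bounded set containing all the slopes. Define
$$F(\theta,b)=\Psi(\theta)\int\psi(\lambda)\sum_{j\in I'}\exp\big(\mathrm i\lambda(v_j-\theta\cdot u_j-b)\big)\,d\lambda.$$
The rectangle contributes at most $\sum_{i\in I}|F(\theta_i,b_i)|$ in absolute value. Since the $u_j$ are bounded, $F$ has Fourier support in a cube of side $O(\Lambda)$.

Apply Plancherel's theorem in $b$ and substitute $\xi=-\lambda\theta$. This gives
$$\|F\|_2^2\lesssim\Lambda^{1-d}\int_{|\lambda|\le2\Lambda}\int_{\mathbb R^{d-1}}\Big(1+\frac{|\xi|}\Lambda\Big)^{-d}\Big|\sum_{j\in I'}\exp\big(\mathrm i(\xi\cdot u_j+\lambda v_j)\big)\Big|^2d\xi\,d\lambda.$$
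Covering the domain by cubes of side $\Lambda$ and applying (7), we get $\|F\|_2^2\lesssim\Lambda N_P(\Lambda)|I'|$. By the Cauchy–Schwarz inequality and (8), the rectangle contributes at most a constant times
$$\Lambda^{(d+1)/2}\sqrt{N_P(\Lambda)N_H(\Lambda)\,|I|\,|I'|}.$$

Finally, we use the dyadic decomposition of Rademacher and Menshov. Bisect the ordered set $U$ repeatedly, and at each bisection form the rectangle (earlier half) $\times$ (later half). Together with the singletons $\{i\}\times\{i\}$, these rectangles partition $\{i\le j\}$. There are $O(\log(2|U|))$ levels, and on each level $\sum\sqrt{|I||I'|}\le|U|$. Summing over the levels proves the lemma. ∎
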